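# THE LONGEST AND THE SHORTEST RUNS OF SIMPLICIAL DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

Simplicial decomposition, the algorithm of von Hohenbalken and, for the minimum-norm problem, of Wolfe, is finite because it never returns to a simplex. On a polytope given by $2n$ inequalities in $\mathbf R^n$ this argument allows $2^{O(n^2)}$ iterations, although there are at most $4^n$ faces. We show that the exponent has the right order: with its own linear programming rule, the algorithm can take $2^{\Omega(n^2)}$ iterations for a strictly concave quadratic. The data of this example are exponentially long. With data of polynomial length it can still take $n^{\Omega(n)}$ iterations.

A different choice of entering vertices avoids this. For every pseudoconcave function, every polytope in $\mathbf R^n$ and every starting vertex, some fixed priority list ends the algorithm within $2n$ iterations. The list is derived from a maximizer, so it is not a faster way to find one. For concave quadratics with rational data it can be computed in polynomial time. Hence Wolfe's method, started at a single vertex, has an insertion rule that makes it polynomial.

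The paper gives a flow structure covering both rules, the example, the theory of the list, and a bound for starts from a larger simplex.

**1.** Von Hohenbalken [13] gave a finite algorithm for programs

$$\max_{x\in X}f(x),\qquad X=\{x\in\mathbf R^n: Ax\le b,\ x\ge0\},$$

where $X$ is bounded and $f$ is pseudoconcave and can be maximized on linear manifolds in closed form. His examples were quadratics and the risk criterion $cx+m(xVx)^{1/2}$. The algorithm keeps a simplex spanned by vertices of $X$. A linear program supplies a new vertex, and vertices that lose their weight are dropped. For $f(x)=-xx$ it is essentially Wolfe's minimum-norm-point method [14].

The finiteness proof counts simplices, whereas for methods that work with active constraints one counts faces. With $2n$ inequalities there are at most $4^n$ faces, but the resulting bound on the number of simplices is $4^{n(n+1)}$. This raises two questions. Can the algorithm really be slower than an enumeration of all faces? Could another choice of entering vertices make it fast?

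De Loera, Haddock and Rademacher [3] showed that Wolfe's method is exponential when the improving point of least norm enters. Disser and Mosis [5] recently did the same for the original linear programming rule, here called the *LP rule*. These examples have $O(n)$ vertices and take $2^{\Theta(n)}$ iterations. Our first theorem answers the first question.

**Theorem 1.1.** *Let $k,h,q$ be positive integers with $2^q>k(h+1)$, and put $n=4k+2q+2$. There are a polytope $X\subset\mathbf R^n$, defined by at most $2n$ inequalities, and a strictly concave quadratic $f$ for which the LP rule needs at least $h^k$ iterations, however ties are broken. The data are rational, of length polynomial in $2^q$.*

For even $n\ge10$ one may take $k=\lfloor(n-2)/8\rfloor$ and $h=2^k$. The worst case with $2n$ inequalities is therefore $2^{\Theta(n^2)}$. The choice $h=k$, with $q$ minimal, gives $n^{(1/4-o(1))n}$ iterations with data of polynomial length. Both bounds are superexponential in the dimension; no such claim is made about the input length.

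Whether any insertion rule gives Wolfe's method a polynomial number of iterations is listed as open in [5]. For the active-set method and *convex* maximization, Bach, Disser, Huiberts and Mosis [1] proved that no rule does. For a start at one vertex, as in [13] and [14], the answer here is positive.

**Theorem 1.2.** *Let $f$ be pseudoconcave on a polytope $X\subset\mathbf R^n$, and let $v_0$ be any vertex. There are vertices $v_1,\dots,v_\nu$, with $\nu\le n$, such that the rule "enter the first improving member of $v_0,v_1,\dots,v_\nu$" leads from $v_0$ to a maximizer in at most $2\nu$ iterations. No vertex other than $v_0$ is ever dropped. If $f$ is a concave quadratic and the data are rational, the list can be computed in polynomial time.*

This is a bound of the Hirsch type. Like the pivot rule of Kukharenko and Sanità [11], the list uses information obtained beforehand. The restriction on the start matters: from a prescribed larger simplex, Wolfe's method reproduces the pivot sequences of any bounded nondegenerate linear program [5, Theorem 1]. For such starts we obtain only a quasi-polynomial bound (Theorem 5.3).

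*Notation.* We write $f_x$ for the gradient at $x$, and inner products by juxtaposition. $S+v$ and $S-v$ denote the set $S$ with $v$ added and removed. A function differentiable near $X$ is *pseudoconcave* on $X$ if $f_x(y-x)\le0$ implies $f(y)\le f(x)$ for $x,y\in X$.

The *gain* of a point $v$ at $x$ is $f_x(v-x)$,  and $v$ is *improving* if its gain is positive. For finite $T\subset X$ let $F(T)$ be the maximum of $f$ on $\operatorname{conv}T$. For $x\in\operatorname{conv}T$, pseudoconcavity gives

$$f(x)=F(T)\iff\text{no member of $T$ is improving at }x.\tag{1}$$

A *state* $(B,x)$ consists of an affinely independent set $B$ of vertices, its *basis*, and a point $x$ in the relative interior of $\operatorname{conv}B$ with $f(x)=F(B)$. All members of $B$ then have gain zero.

**2.** We use only the following features of the algorithm.

*The algorithm*

*Initial step.* Choose a vertex $v_0$, and set $B=\{v_0\}$, $x=v_0$.

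*Basic step 1.* (a) If no vertex is improving, stop; by (1), $x$ is a maximizer.

(b) Otherwise let the rule select an improving vertex $v$, and go to 2.

*Basic step 2.* Pass to a state $(B',x')$ with $B'\subset B+v$ and $f(x')>f(x)$. Go to 1.

An *iteration* is one pass through step 2. No basis recurs, so every run is finite. Step 2 may be carried out by steps 2–5 of [13], by Wolfe's minor cycles, or by maximizing on $\operatorname{conv}(B+v)$ and discarding the vertices of weight zero. Theorems 1.1 and 1.2 hold for every way of carrying it out.

*The LP rule* selects a vertex that maximizes $f_xv$. It starts at a vertex that maximizes $f_0v$, as in [13], or $f(v)$, as in [14]. Theorem 1.1 covers both starts. *The list rule* is constructed in Section 5.

The example is a nest of $k$ counters, in the tradition of Klee and Minty [9]. Each counter is held in one vertex of the basis, and advances by Dinkelbach's iteration [4] along a polygon with very many vertices. A separate description of each polygon would cost $kq$ dimensions and give only an exponential bound. We let all counters share one description. A stiff penalty then makes the iterations behave like pivots, as in [5].

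**3.** This section constructs the polytope. The polygon is described by the reflection technique of Ben-Tal and Nemirovski [2] and of Kaibel and Pashkovich [6].

For $\lambda=(\lambda_0,\dots,\lambda_q)$ define vectors $z(r)=(z_0(r),z_1(r),z_2(r))$ by

$$z(0)=\lambda_0(1,1,1),\qquad z(r)=z(r-1)+\lambda_r(-1,0,c_r),\qquad c_r=4^{2^r-1},$$

and impose

$$\lambda_0\ge0,\qquad 0\le\lambda_r\le z_0(r-1)-z_2(r-1)/c_r\quad(r=1,\dots,q).\tag{2}$$

**Lemma 3.1.** *Under (2), $z(r)$ ranges over the cone generated by the vectors $(1,t,t^2)$ with $t=4^a$, $a=0,\dots,2^r-1$. Moreover $0\le\lambda_r\le\lambda_0=z_1(q)$.*

**Proof.** Use induction on $r$. The upper bound in (2) is nonnegative on the previous cone, since $t^2<c_r$ for its generators. As $\lambda_r$ runs through its interval, $z(r)$ runs from $z(r-1)$ to its image under

$$(z_0,z_1,z_2)\mapsto(z_2/c_r,\ z_1,\ c_rz_0).$$

This map takes the ray of $t$ to the ray of $c_r/t$, that is, $a$ to $2^r-1-a$. The set of all $z(r)$ is convex, contains the previous cone and its image, and lies in their convex hull. It therefore equals that hull. Finally, $z_1(r)$ is constant and $z_0(r)$ is nonincreasing in $r$. ∎

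Put $M=2h+2$ and $\alpha_j=4^{-jM}$. For each sign $\sigma\in\{+,-\}$ take variables $\lambda^\sigma\in\mathbf R^{q+1}$ subject to (2), and variables $y_j^\sigma,w_j^\sigma$ for $j=1,\dots,k$.

Let $z^+$ be the vector $z(q)$ of $\lambda^+$. Let $z^-$ be the vector $z(q)$ of $\lambda^-$, with its components multiplied by $1,2,4$. Thus $z^+$ is generated by the even powers $t$ of 2, and $z^-$ by the odd powers. All powers up to $2^{kM}$ occur, because $kM<2^{q+1}$.

The remaining constraints of $X$ are

$$0\le y_j^\sigma\le w_j^\sigma,\qquad \sum_jy_j^\sigma\le z_1^\sigma,\qquad \sum_jw_j^\sigma\ge z_2^\sigma,\tag{3}$$

$$z_0^++z_0^-+\sum_j\alpha_jw_j\le1.\tag{4}$$

Here and below,

$$w_j=w_j^++w_j^-,\qquad y_j=y_j^++y_j^-,\qquad p_j=w_j^+-w_j^-,\qquad w=(w_1,\dots,w_k).$$

There are $n$ variables, all nonnegative, and $4k+4q+7\le2n$ inequalities. By Lemma 3.1, $X$ is bounded.

The *level* of a point of $X$ is the largest $j$ with $w_j>0$, or 0 if $w=0$. The points of level at most $j$ form a face $X_j$. A vertex $u$ of level $j\ge1$ has the *ratio* $\rho(u)=y_j(u)/w_j(u)$. Call a point *pure* if one coordinate $w_j^\sigma$ equals $1/\alpha_j$ and all other coordinates vanish.

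**Lemma 3.2.** (a) *The image of $X$ under $w$ is the simplex $\Sigma=\{w\ge0:\sum\alpha_jw_j\le1\}$. The origin is the only point of level 0. The vertices of $X$ with $\sum\alpha_jw_j=1$ are the pure points.*

(b) *Every nonzero vertex $u$ uses the variables of only one sign, denoted $\sigma(u)$.*

**Proof.** The pure points and the origin belong to $X$, so the image is $\Sigma$. If $w=0$, then $z_2^\pm=0$. If $\sum\alpha_jw_j=1$, then $z_0^\pm=0$. In both cases Lemma 3.1 gives $\lambda^\pm=0$, and so $y^\pm=0$. This proves (a).

Constraints (2) and (3) define a product of two pointed cones, one for each sign. The nonzero vertices created by the single cut (4) lie on extreme rays of this product. This proves (b). ∎

The sums in (3) would allow the cost $z_2$ of one level to be charged to a lower level. The next lemma shows that the weights $\alpha_j$ make this unprofitable for $M$ consecutive steps.

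**Lemma 3.3.** *Fix $j\in\{1,\dots,k\}$ and $i\in\{0,\dots,M-1\}$, and write $t_i=2^{jM-i}$. Let $\rho=0$ if $i=0$, and $\rho=1/t_{i-1}$ otherwise. The maximum of $y_j-\rho w_j$ on $X_j$ is positive. Every vertex attaining it has level $j$, ratio $1/t_i$ and sign $(-1)^i$.*

**Proof.** Consider

$$\varphi(t)=\frac{t-\rho t^2}{1+\alpha_jt^2}$$

on the powers of 2, and note that $\alpha_j=t_0^{-2}$. For $i=0$ its unique maximum is $\varphi(t_0)=t_0/2$. For $i\ge1$ we have $\rho=1/(2t_i)$ and $\alpha_jt_i^2\le1/4$. Then $\varphi(t_i)\ge2t_i/5$, while $\varphi(t)\le3t_i/8$ for $t\le t_i/2$ and $\varphi(t)\le0$ for $t\ge2t_i$. In both cases $t_i$ is the unique maximizer, and $\mu=\varphi(t_i)\ge2t_i/5$.

For $l<j$ we have $\alpha_l-\alpha_j\ge\frac34\alpha_{j-1}\ge3/t_i^2$. Hence

$$\mu\alpha_l>\rho+\mu\alpha_j.\tag{5}$$

Take a point of $X_j$, and write $z^++z^-=\sum_t\gamma_t(1,t,t^2)$ with $\gamma_t\ge0$, the even powers making up $z^+$ and the odd powers $z^-$. By (4), and then by (3) and (5),

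$$
\begin{aligned}
y_j-\rho w_j&\le y_j-\rho w_j+\mu\Big(1-\sum_t\gamma_t-\sum_{l\le j}\alpha_lw_l\Big)\\
&\le\mu+\sum_t\gamma_t(t-\mu)-(\rho+\mu\alpha_j)\sum_{l\le j}w_l\\
&\le\mu+\sum_t\gamma_t(1+\alpha_jt^2)(\varphi(t)-\mu)\ \le\ \mu .
\end{aligned}
$$

Equality forces $w_l=0$ for $l<j$ and $\gamma_t=0$ for $t\ne t_i$. It also forces $y_j=\gamma t_i$ and $w_j=\gamma t_i^2$, where $\gamma=\gamma_{t_i}=1/(1+\alpha_jt_i^2)$. Such a point exists in $X_j$. Its sign is that of the power $t_i$, which is $(-1)^i$ because $M$ is even. ∎

**4.** We now choose the objective function and follow the run. There are two parameters: a small $\varepsilon>0$, chosen first, and a large $K$. Constants in $O(\cdot)$ depend only on $X$. Put

$$\beta_0=1,\qquad\beta_j=\varepsilon^{2j+2}\beta_{j-1},\qquad\beta=(\beta_1,\dots,\beta_k).$$

With $p_0\equiv1$, define

$$e_j(x)=\frac{p_{j-1}(x)-\varepsilon^{-j-1}y_j(x)}{\beta_{j-1}},\qquad
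g(x)=\frac12xx+\frac\varepsilon2\sum_{j=1}^k\beta_{j-1}e_j(x)^2,$$

$$f(x)=-g(x)-\frac K2|w(x)-\beta|^2 .$$

This is a strictly concave quadratic. The term $e_j$ lets the sign at level $j-1$ decide whether the ratio at level $j$ is to rise or to fall.

Let $G$ be the maximum of $g$ on $X$. For a state $(B,x)$ let $\bar w$ be the point of $w(\operatorname{conv}B)$ nearest to $\beta$. Comparing $x$ with a point of $\operatorname{conv}B$ that maps to $\bar w$ gives

$$|w(x)-\bar w|^2\le|w(x)-\beta|^2-|\bar w-\beta|^2\le2G/K.\tag{6}$$

A *ladder* is a basis $\{0,u_1,\dots,u_k\}$ in which $u_j$ has level $j$. For a ladder write $\rho_j=\rho(u_j)$ and $\sigma_j=\sigma(u_j)=\pm1$, and put $\sigma_0=1$.

**Lemma 4.1.** *The LP rule reaches a ladder all of whose ratios are zero.*

**Proof.** Call a basis *plain* if its members are pure or zero and have distinct levels. Let $B$ be plain but not a ladder. Then $w(\operatorname{conv}B)$ is a proper face of $\Sigma$, while $\beta$ is interior to $\Sigma$.

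By (6), the gain of $v$, divided by $K$, tends to

$$\ell(v)=(\beta-\bar w)(w(v)-\bar w)$$

as $K\to\infty$. This function is nonpositive on $B$ and positive somewhere on $X$. For large $K$ the algorithm therefore continues, and the entering vertex maximizes $\ell$.

Suppose a level $j\ge1$ is missing from $B$. Then $\beta_j-\bar w_j>0$, so every maximizer of $\ell$ satisfies $\sum\alpha_lw_l=1$. The entering vertex is pure by Lemma 3.2. Its level is new, because $\ell(v)>0$. If only level 0 is missing, then $\ell$ is nonpositive at all pure vertices, and its only maximizer is the origin. In both cases the next basis is plain.

The start of [13] is the vertex that would enter at $B=\{0\}$, so it is pure. The start of [14] is the origin, for small $\varepsilon$ and large $K$. The run is finite, so it reaches a plain ladder. ∎

For any ladder, the equations $w(\sum\theta_ju_j)=\beta$ are triangular. Their solution is $\theta_j=\beta_j(1+O(\varepsilon))/w_j(u_j)$, which is positive and has sum below 1. Hence every ladder has value at least $-G$. For large $K$, all iterates from the first ladder on therefore satisfy

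$$|w_j(x)-\beta_j|\le\varepsilon\beta_k\qquad(j=1,\dots,k).\tag{7}$$

Three consequences of (7) will be used.

First, the basis vertices of level $j\ge1$ have total weight $O(\beta_j)$. In particular $x=O(\beta_1)$.

Second, every level occurs in the basis. Indeed, the higher levels contribute only $O(\varepsilon\beta_j)$ to $w_j$, and the nonzero vertices have total weight below 1.

Third, $\varepsilon^{-j-1}y_j(x)/\beta_{j-1}=O(\varepsilon^{j+1})$ and $e_j(x)=O(1)$, because $0\le y_j\le w_j$ and $|p_j|\le w_j$. For a direction $d=O(1)$, differentiation now gives

$$f_xd=\sum_{l=1}^k\Big(\varepsilon^{-l}e_l(x)\,y_l(d)+\kappa_l\,w_l(d)\Big)+O(\varepsilon),\qquad\kappa_l=K(\beta_l-w_l(x)).\tag{8}$$

**Lemma 4.2.** *At a ladder, and for $1\le j\le k$, the gain of a vertex $v$ of $X_j$ is*

$$\varepsilon^{-j}\big[\sigma_{j-1}\big(y_j(v)-\rho_jw_j(v)\big)+O(\varepsilon)\big].\tag{9}$$

*Consequently, if the entering vertex has level at most $j$, it maximizes $\sigma_{j-1}(y_j-\rho_jw_j)$ on $X_j$.*

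**Proof.** For $j\ge2$, Lemma 3.2(b) gives $p_{j-1}(x)=\sigma_{j-1}w_{j-1}(x)+O(\beta_j)$. Thus $e_j(x)=\sigma_{j-1}+O(\varepsilon)$, and this also holds for $j=1$.

Since the origin is in the basis, $f_xx=0$. The gain of $v$ is therefore $f_xv$, and $f_xu_j=0$. On $X_j$ the terms of (8) with $l>j$ vanish. Taking $d=u_1,u_2,\dots$ in turn yields

$$\kappa_j=\varepsilon^{-j}(-\sigma_{j-1}\rho_j+O(\varepsilon)).$$

Substitution in (8) gives (9). The last assertion follows for small $\varepsilon$, because there are finitely many vertices and ladders and they do not depend on $\varepsilon$. ∎

**Lemma 4.3.** *Suppose a vertex $v$ of level $j$ and gain at least 1 enters at a ladder $B$. Then the next basis is the ladder $B+v-u_j$.*

**Proof.** Let $(B',x')$ be the next state. It contains every level and $B'\ne B$, so we need only exclude $B'=B+v$.

Choose $d=v-\sum_{l\le j}\theta_lu_l$ with $w(d)=0$. The triangular system for the $\theta_l$ involves only vertices of $X$, so $d=O(1)$. We have $f_xd=f_xv\ge1$. If $B'=B+v$, then $f_{x'}d=0$.

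In both $x$ and $x'$, the vertices of level at least $j$ have weight $O(\beta_j)$. By (7), $w(x')-w(x)=O(\beta_j)$. The triangular system for the other weights shows that they also differ by $O(\beta_j)$. Hence $x'-x=O(\beta_j)$, and for $l\le j$,

$$e_l(x')-e_l(x)=O(\varepsilon^{-l-1}\beta_j/\beta_{l-1})=O(\varepsilon^{l+1}).$$

Now apply (8) at both points. Since $w(d)=0$, and $y_l(d)=0$ for $l>j$, we get $f_{x'}d-f_xd=O(\varepsilon)$. This is a contradiction. ∎

**Proof of Theorem 1.1.** A *sweep at level $j$* is a stretch of the run in which $u_1,\dots,u_{j-1}$ stay fixed and $u_j$ is replaced $M$ times, successively by the vertices described in Lemma 3.3 for $i=0,\dots,M-1$. Higher levels may change in between.

Begin at the ladder of Lemma 4.1. Until level 1 has completed a sweep, Lemma 3.3 and (9) with $j=1$ provide a vertex of gain at least 1. So the algorithm continues, and by Lemma 4.3 it moves from ladder to ladder. By Lemma 4.2, each entering vertex of level 1 is the next one in the sweep. The run is finite, so this sweep is completed. Everything below takes place during it.

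Consider a sweep at level $j<k$ and an even $i$ with $2\le i\le M-2$. Just before vertex number $i$ enters, $\sigma_j=-1$. By Lemma 4.2 this vertex maximizes $\rho_{j+1}w_{j+1}-y_{j+1}$ on $X_{j+1}$. It gives the value 0, whereas a pure vertex of level $j+1$ gives $\rho_{j+1}/\alpha_{j+1}$. Hence $\rho_{j+1}=0$ at that moment.

After vertex number $i$ has entered, $\sigma_j=+1$. By Lemmas 4.2 and 3.3, the next $M$ entering vertices of level at most $j+1$ all have level $j+1$ and form a sweep. They precede vertex number $i+1$ of level $j$.

There are $h$ admissible values of $i$. Thus each sweep at level $j$ contains $h$ disjoint sweeps at level $j+1$, and the run has at least $h^{k-1}M\ge h^k$ iterations.

It remains to bound the data. Those of $X$ have length polynomial in $2^q$. The constants in $O(\cdot)$, and the gaps between distinct values in Lemma 4.2, come from vertices of $X$ and the linear systems displayed above. By Cramer's rule, these constants and the reciprocals of these gaps are at most exponential in a polynomial of that length. So $\varepsilon$, and with it $\beta$ and $G$, may be taken of polynomial length. The points $\bar w$ and the gaps in Lemma 4.1 then have polynomial length too. By (6), a $K$ of polynomial length suffices. ∎

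**Remark 4.4.** An affine change of coordinates turns $f$ into $-xx$ plus a constant, so the theorem applies to Wolfe's problem. Also, $-2f(x)=\hat xV\hat x$ with $\hat x=(x,1)$ and $V$ positive definite. On $X\times\{1\}$ the function $-(\hat xV\hat x)^{1/2}$ has the same states and entering vertices as $f$. The bound therefore holds for the risk criterion of [13], with $c=0$ and $m=-1$, from the starting vertex $(0,1)$.

**5.** We turn to short runs. From here on $X$ is any polytope in $\mathbf R^n$ and $f$ is pseudoconcave on it. Let $B_0$ be the starting basis; for Theorem 1.2 it is $\{v_0\}$. For a set $S$ of vertices put

$$W(S)=F(S\cup B_0).$$

Call $S$ *essential* if $W(S-v)<W(S)$ for all $v\in S$.

**Lemma 5.1.** *There is an essential set $S$ with $|S|\le n$ and $W(S)=\max_Xf$.*

**Proof.** Take a maximizer $x^*$ and a vertex $v_0\in B_0$. If they coincide, take $S=\emptyset$. Otherwise prolong the segment from $v_0$ through $x^*$ to its last point in $X$. That point lies in a proper face, so by Carathéodory's theorem it is a convex combination of at most $n$ vertices. These vertices have $W=\max_Xf$. Take a minimal subset with the same value. ∎

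**Lemma 5.2.** *If $S$ is essential and $v\in S$ maximizes $W(S-v)$, then $S-v$ is essential.*

**Proof.** Suppose $W(S-v-u)=W(S-v)$ for some $u\in S-v$, and let $x$ attain $W(S-v-u)$. Then $f(x)=W(S-v)\ge W(S-u)$. So $x$ is a maximizer on the hulls of both $(S-v)\cup B_0$ and $(S-u)\cup B_0$. By (1), no member of $S\cup B_0$ is improving at $x$. By (1) again, $W(S)=f(x)=W(S-v)$, a contradiction. ∎

*The list* is obtained by backward elimination. Let $S_\nu$ be the set of Lemma 5.1, with $\nu$ members. For $i=\nu,\dots,1$ choose $v_i\in S_i$ to maximize $W(S_i-v_i)$, and put $S_{i-1}=S_i-v_i$. Write $W_i=W(S_i)$.

By Lemma 5.2, $W_0<W_1<\dots<W_\nu$. By the choice of $v_i$, every basis $B\subset S_i\cup B_0$ satisfies

$$F(B)>W_{i-1}\ \Longrightarrow\ S_i\subset B.\tag{10}$$

**Proof of Theorem 1.2.** Suppose the current basis lies in $S_{i-1}+v_0$ and has value $W_{i-1}$. This holds at the start for $i=1$. By (1), none of $v_0,\dots,v_{i-1}$ is improving. Since $W_i>W_{i-1}$, the vertex $v_i$ is improving, and it enters.

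By (10), the new basis is $S_i$ or $S_i+v_0$. If its value is below $W_i$, it must be $S_i$. Then $v_0$ is improving by (1) and enters next. The value rises again, so by (10) the basis becomes $S_i+v_0$. Thus at most two iterations raise the value from $W_{i-1}$ to $W_i$, and only $v_0$ can be dropped.

For a concave quadratic with rational data, a maximizer and each value $W(S)$ can be computed exactly in polynomial time [10]. So can the Carathéodory representation in Lemma 5.1 [12]. The list requires $O(n^2)$ values of $W$. ∎

Under this rule, each iteration of Wolfe's method solves at most two linear systems, so the whole method runs in polynomial time. The proofs are unchanged if the vertices are replaced by any finite set with convex hull $X$.

If $S_\nu$ is chosen of least cardinality, every run needs at least $\nu$ iterations, since each iteration brings in one vertex. The list is then within a factor 2 of the best possible run.

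For larger starting bases we combine the list with the argument of Kalai and Kleitman [8], in its monotone form [7].

**Theorem 5.3.** *Let $f$ be pseudoconcave on $X$, and let basic step 2 be carried out by a fixed deterministic procedure. From any state with $s$ vertices, some sequence of at most $n(2s)^{1+\log_2s}$ improving vertices leads to a maximizer.*

**Proof.** Put $D(0)=0$ and $D(p)=D(p-1)+2D(\lfloor p/2\rfloor)+1$. Let $P\subset T$ be sets of vertices with $|P|\le p$. We claim that, from any basis in $T$, at most $D(p)$ iterations within $T$ lead to a state that has value $F(T)$ or lacks a member of $T\setminus P$.

This is clear for $p=0$. For $p\ge1$, let $Z$ consist of the members of $T$ that are lacking in some state reachable within $T$ in at most $D(\lfloor p/2\rfloor)$ iterations. If $Z\not\subset P$, we are done. If $|Z|\le p/2$, the claim for $(T,Z)$ leads to the value $F(T)$, because its other alternative is excluded by the definition of $Z$.

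Otherwise choose $u\in Z$ with the largest $F(T-u)$. Go to a state lacking $u$, and apply the claim to $(T-u,P-u)$. Unless we are done, the value is now $F(T-u)<F(T)$, and $u$ is improving. Let it enter. By the choice of $u$, all later bases in $T$ contain $Z$. The claim for $(T,P\setminus Z)$ completes the induction.

Now form the list for $B_0$, and let $v_1,\dots,v_\nu$ enter in turn. After $v_i$ has entered, apply the claim with $T=S_i\cup B_0$ and $P=B_0$. By (10), no member of $S_i$ can be lost, so the value $W_i$ is reached. The total is at most $n(D(s)+1)$ iterations. Summing the recursion gives

$$D(s)+1\le2s\big(D(\lfloor s/2\rfloor)+1\big),$$

and hence $D(s)+1\le(2s)^{1+\log_2s}$. ∎

The bound is linear in the dimension for every fixed $s$. We do not know whether it can be made polynomial in $s$. By [5], that would give monotone paths of polynomial length for all bounded nondegenerate linear programs.

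**References**

[1] E. Bach, Y. Disser, S. Huiberts and N. Mosis, "An unconditional lower bound for the active-set method in almost-linear programming", arXiv:2507.16648.

[2] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone", *Mathematics of Operations Research* 26 (2001) 193–205.

[3] J.A. De Loera, J. Haddock and L. Rademacher, "The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential", *SIAM Journal on Computing* 49 (2020) 138–169.

[4] W. Dinkelbach, "On nonlinear fractional programming", *Management Science* 13 (1967) 492–498.

[5] Y. Disser and N. Mosis, "Wolfe's minimum-norm-point method generalizes the simplex method", arXiv:2611.12680 (2026).

[6] V. Kaibel and K. Pashkovich, "Constructing extended formulations from reflection relations", in: *Integer programming and combinatorial optimization* (Springer, Berlin, 2011) pp. 287–300.

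[7] G. Kalai, "Upper bounds for the diameter and height of graphs of convex polyhedra", *Discrete and Computational Geometry* 8 (1992) 363–372.

[8] G. Kalai and D.J. Kleitman, "A quasi-polynomial bound for the diameter of graphs of polyhedra", *Bulletin of the American Mathematical Society* 26 (1992) 315–316.

[9] V. Klee and G.J. Minty, "How good is the simplex algorithm?", in: O. Shisha, ed., *Inequalities III* (Academic Press, New York, 1972) pp. 159–175.

[10] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan, "The polynomial solvability of convex quadratic programming", *USSR Computational Mathematics and Mathematical Physics* 20 (5) (1980) 223–228.

[11] K. Kukharenko and L. Sanità, "On the number of degenerate simplex pivots", in: *Integer programming and combinatorial optimization* (Springer, Cham, 2024).

[12] A. Schrijver, *Theory of linear and integer programming* (Wiley, Chichester, 1986).

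[13] B. von Hohenbalken, "A finite algorithm to maximize certain pseudoconcave functions on polytopes", *Mathematical Programming* 8 (1975) 189–206.

[14] P. Wolfe, "Finding the nearest point in a polytope", *Mathematical Programming* 11 (1976) 128–149.
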